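\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Statistical Limits of the Sparse Group Fused Lasso\\ \smallskip \Large{Three Exponents and a Remedy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The sparse group fused lasso (SGFL) segments a high-dimensional regression model by combining a lasso penalty with an $\ell_2$ total variation penalty. With $p$ predictors of which $s$ are active, one would expect each segment to cost about $s\log p$ observations. This article shows that the cost is a power of $p$ and determines the exponents. When there are fewer observations per time point than active predictors, the SGFL needs of order $s^{1/2}p^{1/2}$ Gaussian observations per segment to be consistent, and $s^{1/4}p^{3/4}$ to recover noiseless signals exactly. In denoising, its worst-case risk per segment is of order $\sigma^2s^{1/3}p^{2/3}$. Upper and lower bounds agree without logarithmic factors, and the lower bounds hold even if an oracle selects the regularization parameters after seeing the data. Adding an $\ell_1$ total variation penalty reduces all three costs to $s\log(pT)$, where $T$ is the length of the series. The resulting convex program attains the minimax rate of the problem with known change points. None of its three penalties can be dropped.
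\end{abstract}

\section{Introduction}

Nonstationary time series are often described by a regression model whose coefficients are sparse at every time and change at only a few dates. \citet{Degras2019} proposed to fit such models with one convex program, the sparse group fused lasso (SGFL), and developed an algorithm to solve it. In his simulations the method located change points very well but estimated coefficients less accurately than its competitors. He left open its statistical theory, and in particular the joint choice of its two regularization parameters.

The basic question is whether the combination of penalties does what it is designed for. The lasso should reduce the number of observations needed on a segment from the number $p$ of predictors to about $s\log p$, where $s$ is the number of active ones, while the total variation penalty finds the segments. We show that this does not happen, determine what happens instead, and give a remedy.

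We work with the model
\begin{equation}\label{model}
y_t=X_t\beta_t+\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
where $X_t\in\R^{d\times p}$ and the $\varepsilon_t\sim N(0,\sigma^2I_d)$ are independent of each other and of the design. The setup is as follows.
\begin{itemize}
\item \emph{Signals.} The class $\cB$ consists of all $\beta=(\beta_1,\ldots,\beta_T)$ such that each $\beta_t$ has at most $s$ nonzero entries and each segment (maximal interval of constancy) has length at least $n$. There are thus at most $K=T/n$ segments, each with at least $N=nd$ observations.
\item \emph{Designs.} In the \emph{Gaussian design}, all rows of all $X_t$ are independent $N(0,\Sigma)$ with $\gamma^2I_p\preceq\Sigma\preceq I_p$ for some $\gamma>0$. In the \emph{identity design}, $X_t=I_p$.
\item \emph{High dimension.} We set $\ell=\log(pT)$ and assume throughout that $\ell\le p^{1/3}$, $1\le s\le p/2$ and $2\le n\le T$. In the lower bounds we take $K$ to be an even integer with $K\ge4$.
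\end{itemize}

\subsection*{Related work}

\paragraph{Combinatorial approaches.}
Dynamic programming and binary segmentation, with a lasso fitted on each candidate interval, localize the change points of \eqref{model} under conditions that involve $p$ only through $\log p$ \citep{Leonardi2016,Rinaldo2021,Xu2024}. The powers of $p$ found here are therefore due to the SGFL and not to the statistical problem.

\paragraph{Total variation penalty methods.}
Sharp risk bounds are known for scalar total variation denoising \citep{Guntuboyina2020,Ortelli2021}. For the group fused lasso, which has no lasso term, see \citet{Bleakley2011} and \citet{Zhang2019} on denoising, and \citet{Chan2014} and \citet{Qian2016} on low-dimensional regression. In high dimension, \citet{Safikhani2022} prove a slow-rate prediction bound for the $\ell_1$ fused lasso in vector autoregressions, and use two further stages to estimate coefficients. The penalty in our remedy is not new. \citet{Zhang2012} used it to denoise copy number profiles, and \citet{Zhang2015} applied its two fusion terms to regression. To our knowledge, neither the rates of the SGFL nor the optimality of this penalty were known.

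\paragraph{Simultaneous structures.}
\citet{Oymak2015} showed that a combination of norms often needs as many measurements as the best single norm. They listed the sample complexity of the fused lasso as unexplored. Our lower bounds use their Pareto optimality argument, but the conclusion is different: the SGFL improves on each of its penalties by a power of the dimension, and it misses the optimum by another power. The square-root bound of \citet{Cai2015} for scalar total variation has another cause, since it disappears for well separated jumps \citep{Genzel2022}. Here all jumps are well separated.

\subsection*{The estimators}

For $\beta\in\R^{pT}$ let
\[
L(\beta)=\sum_{t=1}^T\|\beta_t\|_1,\qquad
V_2(\beta)=\sum_{t=1}^{T-1}w_t\|\beta_{t+1}-\beta_t\|_2,\qquad
V_1(\beta)=\sum_{t=1}^{T-1}\|\beta_{t+1}-\beta_t\|_1 .
\]
The weights $w_t$ equal $1$ unless stated otherwise. With $X=\mathrm{diag}(X_1,\ldots,X_T)$, let $\hat\beta$ be any solution of
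\begin{equation}\label{objective}
\min_{\beta\in\R^{pT}}\ \frac12\|y-X\beta\|_2^2+f(\beta),\qquad f=\lambda_1L+\lambda_2V_2+\lambda_3V_1 .
\end{equation}
The SGFL is the case $\lambda_3=0$. We write $\err(\hat\beta)=T^{-1}\sum_t\|\hat\beta_t-\beta_t\|_2$.

The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. The letter $A$ denotes a sufficiently large constant of the same kind. ``With high probability'' means with probability at least $1-C/(pT)$. The directional derivative of a convex function $f$ is $\dot f(\beta;\Delta)=\max_{\xi\in\partial f(\beta)}\langle\xi,\Delta\rangle$, which is sublinear in $\Delta$. A prime denotes transposition, and $\sign(0)=0$.

\subsection*{Contributions and organization of the paper}

\begin{enumerate}
\item We determine the three quantities of Table \ref{tab} for the SGFL up to constants, with explicit regularization parameters attaining them. The lower bounds cover every rule for selecting $(\lambda_1,\lambda_2)$.
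\item We prove that \eqref{objective} with $\lambda_3>0$ attains the minimax rate with only $O(\ell)$ observations per time point, uniformly over the sizes of the coefficients and jumps.
\item The upper bounds rest on a recursive soft-thresholding of the noise. It describes how a lasso penalty and a fusion penalty share the task of absorbing noise.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Orders of magnitude per segment, under the conditions of Theorems \ref{thm:cons}--\ref{thm:three}.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
 & SGFL & Three penalties\\
\hline
Observations for consistency & $s^{1/2}p^{1/2}$ & $O(s\ell)$\\
Worst-case denoising risk & $\sigma^2s^{1/3}p^{2/3}$ & $O(\sigma^2s\ell)$\\
Observations for exact recovery & $s^{1/4}p^{3/4}$ & $O(s\ell)$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:overview} states the results. Section \ref{sec:details} develops the tools common to their proofs. Section \ref{sec:discussion} discusses extensions and open questions. The four theorems are proved in Appendices \ref{app:cons}--\ref{app:three}.

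\section{Overview of results}\label{sec:overview}

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
Consider the Gaussian design with any $d\ge1$ and $0\le\sigma\le1$. Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $a>0$ and $C_\epsilon$, depending only on $\epsilon$ and $\gamma$, with the following property. If $N\ge C_\epsilon\sqrt{sp}$, then for every $\beta\in\cB$ with $\max_t\|\beta_t\|_2\le1$, the SGFL with $\lambda_1=ad/\sqrt s$ and $\lambda_2=aN$ satisfies $\err(\hat\beta)\le\epsilon$ with probability at least $1-\epsilon$.
\item[(b)] If $d\le\epsilon s$ and $N\le\epsilon\sqrt{sp}$, there is $\beta\in\cB$ with $\|\beta_t\|_2=1$ for all $t$ such that, with probability at least $1-C/(pT)-e^{-Td/2}$, every SGFL solution for every $(\lambda_1,\lambda_2)\ne(0,0)$ satisfies
\[
\err(\hat\beta)\ge1-C\sqrt\epsilon .
\]
\end{enumerate}
\end{theorem}

The zero estimator has error $1$ in part (b). Below the threshold, the whole regularization surface is thus no better than ignoring the data, even without noise. Some upper bound on $d$ is needed in (b), because separate lassos at each time point succeed when $d\gg s\log p$.

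\subsection{Worst-case risk}

\begin{theorem}\label{thm:risk}
Consider the identity design and let $R=s^{1/3}p^{2/3}$.
\begin{enumerate}
\item[(a)] The SGFL with $\lambda_1=\sigma\sqrt{R/(sn)}$ and $\lambda_2=A\sigma\sqrt{nR}$ satisfies
\[
\sup_{\beta\in\cB}\E\|\hat\beta-\beta\|_2^2\le C\sigma^2KR .
\]
\item[(b)] For any deterministic weights $w_t>0$, the SGFL satisfies
\[
\sup_{\beta\in\cB}\ \E\inf_{\lambda_1,\lambda_2\ge0}\|\hat\beta(\lambda_1,\lambda_2)-\beta\|_2^2\ge c\,\sigma^2K\min(R,\,sn).
\]
\end{enumerate}
\end{theorem}

The bounds match when $n\ge(p/s)^{2/3}$. For shorter segments the lower bound is $c\sigma^2Ts$. Up to a factor $\log p$, this is the risk of soft-thresholding each $y_t$ separately, so fusion brings almost nothing in the worst case.

\subsection{Exact recovery}

If $\sigma=0$ and $\lambda_2=\rho\lambda_1\to0$, the SGFL becomes
\begin{equation}\label{noiseless}
\min_\beta\ L(\beta)+\rho V_2(\beta)\quad\text{subject to}\quad X\beta=y .
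\end{equation}

\begin{theorem}\label{thm:exact}
Consider the Gaussian design with $\sigma=0$ and $C\ell\le d\le cs$.
\begin{enumerate}
\item[(a)] If $N\ge Cs^{1/4}p^{3/4}$ and $\rho=Ap\sqrt s/d$, then each $\beta\in\cB$ is with high probability the unique solution of \eqref{noiseless}.
\item[(b)] If $N\le cs^{1/4}p^{3/4}$, then for any deterministic weights $w_t>0$ there is $\beta\in\cB$ such that, with high probability, some neighborhood of $\beta$ contains no solution of \eqref{noiseless} for any $\rho\ge 0$, and no SGFL solution for any $(\lambda_1,\lambda_2)\ne(0,0)$.
\end{enumerate}
\end{theorem}

\subsection{A minimax convex program}

We now take $\lambda_3>0$, and more precisely take $f$ to be a multiple of
\begin{equation}\label{f0}
f_0=A\sqrt{\ell/n}\,\Big(L+n\sqrt s\,V_2+\frac n6\,V_1\Big).
\end{equation}

\begin{theorem}\label{thm:three}
Let $s\ge\log n$ and $\beta\in\cB$.
\begin{enumerate}
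\item[(a)] In the identity design, the choice $f=\sigma f_0$ gives $\E\|\hat\beta-\beta\|_2^2\le C\sigma^2Ks\ell$.
\item[(b)] In the Gaussian design with $d\ge C\ell$ and $N\ge Cs\ell$, the following holds with high probability. If $\sigma=0$, then $\beta$ is the unique minimizer of $f_0$ among the vectors that fit the data exactly. If $\sigma>0$, the choice $f=4\sigma\sqrt d\,f_0$ gives
\begin{equation}\label{rates}
\|X(\hat\beta-\beta)\|_2^2\le C\sigma^2Ks\ell,\qquad \err(\hat\beta)\le C\sigma\sqrt{s\ell/N}.
\end{equation}
More generally, if an arbitrary vector $\delta$ is added to $y$, then
\begin{equation}\label{robust}
\|X(\hat\beta-\beta)\|_2^2+\sigma\sqrt{ds\ell/n}\,\sum_{t=1}^T\|\hat\beta_t-\beta_t\|_2\le C\big(\sigma^2Ks\ell+\|\delta\|_2^2\big).
\end{equation}
\end{enumerate}
\end{theorem}

If the change points were known and equispaced, one would face $K$ sparse regressions with $N$ observations each. Their minimax rates are those of \eqref{rates} with $\log(p/s)$ in place of $\ell$ \citep{Raskutti2011}. Hence \eqref{rates} is optimal up to constants when $\ell=O(\log(p/s))$, for example when $s\le p^{0.99}$ and $T$ is polynomial in $p$.

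\begin{remark}[All three penalties are needed]\normalfont
Let $\Sigma=I_p$, $s\ge\log n$, $C\ell\le d\le cs$, $Cs\ell\le N\le cs^{1/4}p^{3/4}$ and $Td<p$. Then $f_0$ gives exact recovery, and no combination of two of the penalties does.

Without $V_1$, this is Theorem \ref{thm:exact}. Without $L$, one can add to all $\beta_t$ a common nonzero vector of $\bigcap_t\ker X_t$. Without $V_2$, let $\beta$ jump from $0$ to a vector with $s$ positive entries, first attained at time $t$. By the theorem of \citet{Wendel1962}, the corresponding $s$ columns of $X_t$ contain the origin in their convex hull, except with probability $2^{1-s}\sum_{k<d}\binom{s-1}{k}\le e^{-cs}$. So $X_tx=0$ for some nonzero $x\ge0$ supported on these coordinates. Subtracting a small multiple of $x$ from $\beta_t$ preserves the fit and $V_1$, and it decreases $L$.
\end{remark}

\begin{remark}[Scalar responses]\normalfont
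Suppose that each time point carries one observation, that segments have length at least $Cs\ell$, and that jumps have Euclidean norm at most $\kappa$. Form bins of $d=\lceil C\ell\rceil$ consecutive observations, and assign to each bin the coefficients of its first observation. The resulting model error $\delta$ has at most $Kd$ nonzero entries, which are independent Gaussian variables of variance at most $\kappa^2$. By \eqref{robust}, the prediction error is $O(K\ell(\sigma^2s+\kappa^2))$ with high probability. The prediction rate in \eqref{rates} is thus preserved when $\kappa^2=O(\sigma^2s)$.
\end{remark}

\section{Details of the analysis}\label{sec:details}

The upper bounds come from subgradients of $f$ that lie close to a Gaussian vector (Sections \ref{sec:rst}--\ref{sec:transfer}). The lower bounds come from perturbations that decrease $L$ and $V_2$ at the same time (Section \ref{sec:perturb}).

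\subsection{Recursive soft-thresholding}\label{sec:rst}

Let $S(x,\lambda)=\sign(x)(|x|-\lambda)_+$ act coordinatewise. Given vectors $g_t$, define
\begin{equation}\label{recursion}
b_0=0,\qquad b_t=S(b_{t-1}+g_t,\lambda).
\end{equation}
Then $\|g_t-(b_t-b_{t-1})\|_\infty\le\lambda$. The lasso penalty absorbs this bounded part, and the fusion penalty must absorb the backlog $b_t$. Each coordinate of \eqref{recursion} is a two-sided form of the queueing recursion of \citet{Lindley1952}, and the martingale bound below is that of \citet{Kingman1964}.

\begin{lemma}\label{lem:queue}
Let $g_1,\ldots,g_t\in\R^p$ be independent centered Gaussian vectors with covariances at most $\tau^2I_p$, and let $\mu=\min(\tau\sqrt t,\tau^2/\lambda)$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\|b_t\|_2\le C\mu(\sqrt p+x),\qquad \|b_t\|_\infty\le C\mu(\log p+x).
\]
\end{lemma}

\begin{proof}
For either sign, $(\pm b_{rj})_+\le((\pm b_{r-1,j})_+\pm g_{rj}-\lambda)_+$. By induction,
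\[
|b_{tj}|\le M_j:=\max_{0\le k\le t}\Big\{\Big|\sum_{t-k<r\le t}g_{rj}\Big|-\lambda k\Big\}.
\]
Each $M_j$ is a nonnegative, even and convex function of $g$. The sublevel sets of $\|M\|_2$ and $\|M\|_\infty$ are therefore symmetric and convex. Increasing the covariance can only decrease the probability of such a set \citep{Anderson1955}, so we may assume that all covariances equal $\tau^2I_p$.

The $M_j$ are then independent, and the maximal inequality for exponential martingales gives
\[
\PP(M_j>u)\le2\min\big(e^{-2\lambda u/\tau^2},\,e^{-u^2/(2t\tau^2)}\big)\le4e^{-u/\mu}.
\]
The second claim follows by a union bound. Moreover, $M_j/\mu$ is stochastically dominated by $\log4+(Z_j^2+Z_{p+j}^2)/2$, where $Z\sim N(0,I_{2p})$. Hence $\|M\|_2/\mu$ is dominated by $\sqrt p\log4+\|Z\|_4^2$. The function $\|Z\|_4$ is $1$-Lipschitz with mean at most $(6p)^{1/4}$, so Gaussian concentration gives the first claim.
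\end{proof}

The bound does not grow with $t$. For noise of unit variance and a constant signal, an $\ell_2$ fusion penalty can hold the backlog once $\lambda_1\lambda_2\ge C\sqrt p$, whereas an $\ell_1$ fusion penalty needs only $\lambda_1\lambda_3\ge C\ell$. Change points impose a further constraint, which we examine next.

\subsection{Construction of subgradients}\label{sec:subgrad}

Fix $\beta\in\cB$, unit weights, $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$. The elements $\xi$ of $\partial f(\beta)$ are
\[
\xi_t=u_t+(z_{t-1}-z_t)+(v_{t-1}-v_t),
\]
where $z_0=z_T=v_0=v_T=0$ and
\[
u_t\in\lambda_1\partial\|\cdot\|_1(\beta_t),\quad
z_t\in\lambda_2\partial\|\cdot\|_2(\beta_{t+1}-\beta_t),\quad
v_t\in\lambda_3\partial\|\cdot\|_1(\beta_{t+1}-\beta_t).
\]
Inside a segment, the last two conditions read $\|z_t\|_2\le\lambda_2$ and $\|v_t\|_\infty\le\lambda_3$.

\paragraph{Windows.}
Fix an integer $1\le m_0\le n/2$. Cut each segment into at least two \emph{windows}, with lengths in $[m_0,2m_0)$. At a change point, $z$ is $\lambda_2$ times the direction of the jump, and we let $v$ be $\lambda_3$ times its sign vector. At all other window boundaries we set $z=v=0$. The windows can now be treated separately.

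A window of length $m$ touches at most one change point. We number its time points $t=1,\ldots,m$ starting from that end, reversing time if necessary. Its boundary conditions become
\[
z_0=\lambda_2\theta,\qquad v_0=\lambda_3\,\sign(\theta),\qquad z_m=v_m=0,
\]
where $\theta$ is a unit vector or zero. Let $J$ be the union of the supports of $\theta$ and of the value of $\beta$ on the window, so that $|J|\le2s$. Given $g$, let $B_t=\sum_{r\le t}(g_r)_J$, and let $b_t$ be given by \eqref{recursion} with inputs $(g_t)_{J^c}$ and $\lambda=\lambda_1/2$. Both are viewed as vectors of $\R^p$.

A \emph{profile} is a deterministic sequence $\sigma_t>0$ that is nondecreasing within each window, in the numbering above. We call $g$ \emph{regular} for this profile if, in each window and for each $t$,
\begin{equation}\label{regular}
\begin{aligned}
|\theta'B_t|&\le C_0\sigma_t\sqrt{t\ell},&\qquad \|B_t\|_2&\le C_0\sigma_t\sqrt{t(s+\ell)},\\
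\|b_t\|_\infty&\le C_0\ell\sigma_t^2/\lambda_1,&\qquad \|b_t\|_2&\le C_0\sqrt p\,\min(\sigma_t\sqrt t,\ \sigma_t^2/\lambda_1).
\end{aligned}
\end{equation}
Suppose the $g_t$ are independent centered Gaussian vectors with covariances at most $\sigma_t^2I_p$. For a large absolute constant $C_0$, $g$ is then regular with probability at least $1-(pT)^{-2}$. This follows from Gaussian concentration for $B_t$, Lemma \ref{lem:queue} for $b_t$ (recall that $\ell\le\sqrt p$), and a union bound.

The next lemma is deterministic. It plays the role of the interpolating vectors of \citet{Ortelli2021}. The new feature is that $z_0$ lies on a curved boundary, so $z_t$ must move inward to make room for the backlog.

\begin{lemma}\label{lem:cert}
In a given window, let $U_t=B_t+b_t$ if $\lambda_3=0$ and $U_t=B_t$ if $\lambda_3>0$. Let $0=\psi_0\le\psi_1\le\cdots\le\psi_m$. Suppose that for $1\le t\le m$,
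\begin{equation}\label{cond}
\|U_t\|_2\le\lambda_2/2,\qquad 2|\theta'B_t|+\|U_t\|_2^2/\lambda_2\le\psi_t .
\end{equation}
If $\lambda_3>0$, suppose also that $2\|b_t\|_\infty\le\lambda_3\le m\lambda_1/2$. Then admissible $u,z,v$ can be chosen on the window so that
\[
\|g_t-\xi_t\|_2\le2\lambda_1\sqrt s+(\psi_t-\psi_{t-1})+10\lambda_2t/m^2 .
\]
\end{lemma}

\begin{proof}
Put $\pi_t=(2t/m-1)_+$ and $\alpha_t=(\lambda_2-\psi_t-4\lambda_2t^2/m^2)_+$, and define
\[
z_t=\alpha_t\theta-U_t+\pi_tU_m .
\]
The boundary conditions hold. If $\alpha_t=0$, then $\|z_t\|_2\le\lambda_2$ by \eqref{cond}. Otherwise $t<m/2$ and $\pi_t=0$. Since $\theta'U_t=\theta'B_t$, we then have
\[
\|z_t\|_2^2\le\lambda_2(\lambda_2-\psi_t)+2\lambda_2|\theta'B_t|+\|U_t\|_2^2\le\lambda_2^2 .
\]

Let $\tilde u_t=(g_t)_{J^c}-(b_t-b_{t-1})$, so that $\|\tilde u_t\|_\infty\le\lambda_1/2$. If $\lambda_3=0$, take $v_t=0$ and $u_t=\lambda_1\sign(\beta_t)+\tilde u_t$. If $\lambda_3>0$, take
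\[
v_t=(1-t/m)v_0-b_t+\pi_tb_m,\qquad u_t=\lambda_1\sign(\beta_t)+\tilde u_t+(\pi_t-\pi_{t-1})b_m .
\]
These are admissible, because $v_0$ is supported on $J$, the $b_t$ are supported on $J^c$ with $2\|b_t\|_\infty\le\lambda_3$, and $2\|b_m\|_\infty/m\le\lambda_1/2$. In both cases,
\[
g_t-\xi_t=-\lambda_1\sign(\beta_t)-v_0/m+(\alpha_t-\alpha_{t-1})\theta+(\pi_t-\pi_{t-1})U_m .
\]
It remains to note that $\|v_0\|_2/m\le\lambda_1\sqrt s$, that $|\alpha_t-\alpha_{t-1}|\le\psi_t-\psi_{t-1}+8\lambda_2t/m^2$, and that $0\le\pi_t-\pi_{t-1}\le4t/m^2$.
\end{proof}

\subsection{From subgradients to error bounds}\label{sec:transfer}

For the identity design we use the following form of a well-known bound \citep{Oymak2016}.

\begin{lemma}\label{lem:denoise}
Consider the identity design with $\sigma=1$. Suppose that $\dist^2(g,\partial f(\beta))\le D$ for every $g$ that is regular for the profile $\sigma_t\equiv1$. Then $\E\|\hat\beta-\beta\|_2^2\le2D+4$.
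\end{lemma}

\begin{proof}
Let $g=y-\beta$ and $\Delta=\hat\beta-\beta$. Since $g-\Delta\in\partial f(\hat\beta)$, monotonicity of $\partial f$ gives $\langle g-\Delta-\xi,\Delta\rangle\ge0$ for all $\xi\in\partial f(\beta)$. Thus $\|\Delta\|_2\le\dist(g,\partial f(\beta))$. The vector $0$ is regular, so $\|\Delta\|_2^2\le2D+2\|g\|_2^2$ for every $g$. Finally, $\E\|g\|_2^2\mathbf 1\{g\text{ is not regular}\}\le\sqrt3$ by the Cauchy--Schwarz inequality.
\end{proof}

For a dense Gaussian matrix, recovery is governed by the total distance from a Gaussian vector to the scaled subdifferential \citep{Chandrasekaran2012}. For the block diagonal matrix $X$ we control this distance at each time point, and we are free to choose a variance for each time point. The block form of Gordon's comparison used below appears in \citet{Dhifallah2021} and \citet{Akhtiamov2024}. We bound its auxiliary scalars directly, which avoids a factor $2^T$ in the failure probability.

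\begin{lemma}\label{lem:gordon}
Consider the Gaussian design with $d\ge C\ell$. Let $\tau_t>0$ be deterministic and let $g_t\sim N(0,\tau_t^2\Sigma)$ be independent. Suppose that with high probability some $\xi\in\partial f(\beta)$ satisfies $\|g_t-\xi_t\|_2\le\gamma\tau_t\sqrt d/4$ for all $t$. Then with high probability, for all $\Delta\in\R^{pT}$,
\begin{equation}\label{growth}
\dot f(\beta;\Delta)+\sum_t\tau_t\|X_t\Delta_t\|_2\ge\frac{\gamma\sqrt d}4\sum_t\tau_t\|\Delta_t\|_2 .
\end{equation}
In particular, $\beta$ is the unique minimizer of $f$ on $\beta+\ker X$.
\end{lemma}

\begin{proof}
We use the following theorem of \citet{Gordon1985}, extended from finite to compact index sets by continuity. Let $Y_{\Delta,\nu}$ and $\tilde Y_{\Delta,\nu}$ be continuous centered Gaussian processes. Suppose that the covariance of $Y$ minus that of $\tilde Y$ is nonnegative, and is zero when the two first indices coincide. Then, for every continuous function $\phi$,
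\[
\PP\big(\forall\Delta:\ \max_\nu Y_{\Delta,\nu}\ge\phi(\Delta)\big)\ge\PP\big(\forall\Delta:\ \max_\nu\tilde Y_{\Delta,\nu}\ge\phi(\Delta)\big).
\]

Let $\Delta$ range over the unit sphere, let each $\nu_t$ range over the unit sphere of $\R^d$, and put $x_t=\Sigma^{1/2}\Delta_t$. With independent $\zeta_t\sim N(0,1)$ and $\eta_t\sim N(0,I_d)$, set
\[
Y_{\Delta,\nu}=\sum_t\tau_t\big(\nu_t'X_t\Delta_t+\zeta_t\|x_t\|_2\big),\qquad
\tilde Y_{\Delta,\nu}=\sum_t\tau_t\|x_t\|_2\,\eta_t'\nu_t-\langle g,\Delta\rangle .
\]
At two indices $(\Delta,\nu)$ and $(\bar\Delta,\bar\nu)$, the difference of the covariances is
\[
\sum_t\tau_t^2(1-\nu_t'\bar\nu_t)\big(\|x_t\|_2\|\bar x_t\|_2-x_t'\bar x_t\big),
\]
so the theorem applies. Take $\phi(\Delta)=\frac12\sqrt d\sum_t\tau_t\|x_t\|_2-\dot f(\beta;\Delta)$.

With high probability, $\|\eta_t\|_2\ge\frac34\sqrt d$ for all $t$ and the vector $\xi$ exists. Since $\dot f(\beta;\Delta)\ge\langle\xi,\Delta\rangle$ and $\gamma\|\Delta_t\|_2\le\|x_t\|_2$, we then have $\max_\nu\tilde Y_{\Delta,\nu}\ge\phi(\Delta)$ for all $\Delta$. The same therefore holds for $Y$ with high probability. Intersecting with the event $\max_t\zeta_t\le\sqrt d/4$ and using homogeneity gives \eqref{growth}. The last claim follows from $f(\beta+\Delta)\ge f(\beta)+\dot f(\beta;\Delta)$.
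\end{proof}

\subsection{Two perturbations}\label{sec:perturb}

Let $e\in\R^p$ have its first $s$ entries equal to $s^{-1/2}$ and the others equal to zero. A vector is \emph{inactive} if its first $s$ entries vanish. The first perturbation reproduces arbitrary fitted values with dense inactive coefficients. It is cheap for $V_2$ because dense interpolants have small Euclidean norm.

\begin{lemma}[Dense interpolation]\label{lem:interp}
In the Gaussian design the following holds with high probability. For every interval $I$, every real $h$ with $1\le h\le\min(|I|,p/(16d))$, and every $r\in\R^{dT}$ supported on $I$, there is a sequence $\omega$ of inactive vectors, supported on $I$, such that $X\omega=r$ and, for unit weights,
\[
L(\omega)\le C\sqrt{|I|h}\,\|r\|_2,\qquad V_2(\omega)\le C\sqrt{\frac{|I|}{hp}}\,\|r\|_2,\qquad \|\omega\|_2\le C\sqrt{\frac hp}\,\|r\|_2 .
\]
\end{lemma}

\begin{proof}
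A $k\times q$ standard Gaussian matrix with $k\le q$ has least singular value at least $\sqrt q-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ \citep{Davidson2001}. Consider any interval carrying at most $p/8$ observations, and stack the last $p-s$ columns of its design matrices. With probability at least $1-T^2e^{-p/200}$, hence with high probability, all these matrices have least singular value at least $\gamma\sqrt p/4$.

Cut $I$ into at most $2|I|/h$ blocks with lengths in $[\lfloor h\rfloor,2\lfloor h\rfloor)$. On a block $H$, let $\omega_t$ be the constant inactive vector $\omega_H$ of least norm that reproduces $r_H$. Then $\|\omega_H\|_2\le C\|r_H\|_2/\sqrt p$ and $\|\omega_H\|_1\le C\|r_H\|_2$. The bounds follow by summation, since $\sum_H\|r_H\|_2\le\sqrt{2|I|/h}\,\|r\|_2$.
\end{proof}

The second perturbation splits a jump into two steps. An inactive component can be hidden between the steps at a cost to $V_2$ that is only quadratic.

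\begin{lemma}[Splitting a jump]\label{lem:split}
Let $\beta_t=\bar e\in\{e,-e\}$ on an interval $I$. Suppose that across one end of $I$, with weight $w$, $\beta$ passes to $0$ or to $-\bar e$. Suppose that across the other end, with weight at most $w$, it does not change. Let $\Delta=(-b\bar e+\omega)\mathbf 1_I$, where $b>0$ and $\omega\in\R^p$ is inactive. Then
\[
\dot L(\beta;\Delta)=|I|\big(\|\omega\|_1-b\sqrt s\big),\qquad \dot V_2(\beta;\Delta)\le\frac{w\|\omega\|_2^2}{2b}.
\]
\end{lemma}

\begin{proof}
The first identity is immediate. The end with the jump contributes $-wb$ to $\dot V_2$, and the other end contributes at most $w(b^2+\|\omega\|_2^2)^{1/2}$.
\end{proof}

Dense interpolation gives the exponent $1/2$ and splitting gives the exponent $2/3$. The exponent $3/4$ comes from using both, each paying for the penalty that the other increases.

\section{Discussion}\label{sec:discussion}

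The $\ell_2$ total variation penalty makes change points common to all predictors, but it charges too little for dense perturbations. The lasso penalty corrects this only in part, and the remaining loss is a power of $p/s$. No information criterion or cross-validation scheme can remove it. An $\ell_1$ total variation penalty controls the dense perturbations, while the $\ell_2$ penalty is still needed to recover jumps exactly when $d\ll s$. Formula \eqref{f0} gives the proportions in which to combine them.

\subsection*{Extensions}

\paragraph{Elastic net penalty.}
Theorem \ref{thm:cons}(b) remains true if a ridge term is added, as proposed by \citet{Degras2019}. The argument of Appendix \ref{app:cons} then has a third alternative, $\|\hat\beta\|_2\le\|\omega\|_2\le C\sqrt{\epsilon T}$, which again gives $\langle\hat\beta,\beta\rangle\le C\sqrt\epsilon\,T$.

\paragraph{Other fusion norms.}
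If the $\ell_2$ norm in $V_2$ is replaced by an $\ell_q$ norm with $1<q\le2$, Theorem \ref{thm:cons}(b) holds with $s^{1/q}p^{1-1/q}$ in place of $\sqrt{sp}$. Indeed $\|\cdot\|_q\le p^{1/q-1/2}\|\cdot\|_2$, and the dual norm of $e$ is $s^{1/2-1/q}$. The second term of the maximum in \eqref{corr} is therefore multiplied by $(p/s)^{1/q-1/2}$. No fixed $q$ in this range avoids a power of $p$.

\subsection*{Future lines of research}

\paragraph{Tuning.}
Our regularization parameters depend on $\sigma$, $s$ and $n$, and adaptation to these quantities is not treated. Unlike the other two lower bounds, Theorem \ref{thm:cons}(b) is stated for unit weights. Extreme weights can impose a fixed binning and reduce the SGFL to separate lassos on the bins.

\paragraph{Change point detection.}
The theorems concern coefficients and fitted values, and they give the exact segmentation only without noise. They do not exclude that the SGFL locates change points below the threshold $\sqrt{sp}$ while misestimating the coefficients. The simulations of \citet{Degras2019} make this a natural next question.

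\appendix

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

\paragraph{Upper bound.}
Let $a\le1/2$ be small and assume that $\sqrt{sp}/N\le a^8$. Put $P=L/\sqrt s+nV_2$, so that $f=adP$ and $P(\beta)\le3T$. Define the norm $\|\Delta\|_*=P(\Delta)+\sum_t\|\Delta_t\|_2$. All suprema below are over $\|\Delta\|_*\le1$.

Let $x_{ti}$ be the rows of $X_t$ and apply \eqref{recursion} to $g_t=\sum_ix_{ti}$, $1\le t\le T$. Summation by parts and the inequality $\|\Delta_T\|_2\le V_2(\Delta)+T^{-1}\sum_t\|\Delta_t\|_2$ give
\[
\langle g,\Delta\rangle\le\lambda L(\Delta)+\max_t\|b_t\|_2\big(V_2(\Delta)+\|\Delta_T\|_2\big)\le\Big(\lambda\sqrt s+\frac2n\max_t\|b_t\|_2\Big)\|\Delta\|_* .
\]
By Lemma \ref{lem:queue}, a union bound and $\log T\le\sqrt p$, we have $\E\max_t\|b_t\|_2\le Cd\sqrt p/\lambda$. Optimizing over $\lambda$ yields
\[
\Gamma:=\E\sup\langle g,\Delta\rangle\le Cd\,(\sqrt{sp}/N)^{1/2}\le Cda^4 .
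\]

Write $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$, where $\varepsilon^{(1)}$ keeps the entries of absolute value at most $1/a$. The symmetrization and contraction inequalities \citep[Chapters 4 and 6]{Ledoux1991}, with the symmetry of the $x_{ti}$, give
\[
\E\sup\sum_{t,i}\big(\E|x_{ti}'\Delta_t|-|x_{ti}'\Delta_t|\big)\le C\Gamma,\qquad \E\sup\langle\varepsilon^{(1)},X\Delta\rangle\le\Gamma/a .
\]
Also $\E\|\varepsilon^{(2)}\|_2^2\le3a^2Td$. By Markov's inequality, with probability at least $1-Ca$, both suprema are at most $da^2$ and $\|\varepsilon^{(2)}\|_2^2\le aTd$.

On this event let $\Delta=\hat\beta-\beta$, $x=\err(\hat\beta)$, $\Pi=P(\Delta)/T$ and $Q=\|X\Delta\|_2^2/(Td)$. Compare the objective at $\hat\beta$ and at $\beta$, and use $P(\beta)-P(\hat\beta)\le6T-P(\Delta)$. This gives
\[
Q/2\le a^2(\Pi+x)+(a+Q/4)+a(6-\Pi).
\]
Hence $Q/4+a\Pi/2\le a^2x+7a$, so that $\Pi\le x+14$ and $Q\le4a^2x+28a$. For fixed $u$ we have $\E|x_{ti}'u|\ge\gamma\|u\|_2/2$. The bound on the first supremum and the Cauchy--Schwarz inequality therefore give
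\[
\gamma x/2\le\sqrt Q+a^2(\Pi+x)\le a(1+x)+6\sqrt a+a^2(2x+14).
\]
Thus $x\le C\sqrt a$ for small $a$. It remains to choose $a$ small in terms of $\epsilon$ and $\gamma$, and to set $C_\epsilon=a^{-8}$.

\paragraph{Lower bound.}
We may assume that $\epsilon\le1/8$. Let $\beta$ alternate between $e$ and $-e$ on $K$ segments of length $n$. Its partial sums have norm at most $n$ and its total sum is zero. For every $\hat\beta$, H\"older's inequality and summation by parts give
\[
\langle\hat\beta,\beta\rangle\le\min\big(L(\hat\beta)/\sqrt s,\ nV_2(\hat\beta)\big).
\]
Work on the event of Lemma \ref{lem:interp} and on the event $\|y\|_2\le3\sqrt{Td}$, which has probability at least $1-e^{-Td/2}$. Let $\hat\beta$ be any SGFL solution. Comparison with the zero vector shows that $\|X\hat\beta\|_2\le2\|y\|_2$.

Let $\omega$ be the interpolant of $r=X\hat\beta$ on $\{1,\ldots,T\}$ with $h=\min(\epsilon s/d,T)$. It has the same fit as $\hat\beta$, so $f(\hat\beta)\le f(\omega)$. As $(\lambda_1,\lambda_2)\ne(0,0)$, either $L(\hat\beta)\le L(\omega)$ or $V_2(\hat\beta)\le V_2(\omega)$. Consequently
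\begin{equation}\label{corr}
\frac1T\langle\hat\beta,\beta\rangle\le C\max\Big(\sqrt{hd/s},\ n\sqrt{d/(hp)}\Big).
\end{equation}
The first term of the maximum is at most $\sqrt\epsilon$. If $h=\epsilon s/d$, the second equals $N/\sqrt{\epsilon sp}\le\sqrt\epsilon$. If $h=T$, it is at most $\sqrt{Td/p}\le\sqrt\epsilon$. We conclude from $\err(\hat\beta)\ge T^{-1}\langle\beta-\hat\beta,\beta\rangle$. $\square$

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}

By scaling we take $\sigma=1$.

\paragraph{Upper bound.}
Use $m_0=\lfloor n/2\rfloor$. There are then at most $3K$ windows, with $n/3\le m\le n$. Let $g$ be regular for the profile $\sigma_t\equiv1$ and put $h=\lambda_1^{-2}=sn/R$. Since $s+\ell\le2R$ and $ph\le nR$, \eqref{regular} gives
\[
\|U_t\|_2^2\le C\big(Rt+p\min(t,h)\big)\le CnR,
\]
with $C$ independent of $A$. For large $A$, condition \eqref{cond} thus holds with
\[
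\psi_t=C\sqrt{t\ell}+C\,\frac{Rt+p\min(t,h)}{\lambda_2}.
\]
The increments of $\min(t,h)$ lie in $[0,1]$ and sum to at most $h$. Using $\lambda_2^2\ge nR$, we obtain
\[
\sum_{t=1}^m(\psi_t-\psi_{t-1})^2\le C\Big(\ell(1+\log n)+R+\frac{p^2h}{nR}\Big)\le CR,
\]
because $\ell^2\le p^{2/3}\le R$ and $p^2h/(nR)=sp^2/R^2=R$. The other two terms in Lemma \ref{lem:cert} contribute at most $C(m\lambda_1^2s+\lambda_2^2/m)\le CR$ to the sum of squares. Hence $\dist^2(g,\partial f(\beta))\le CKR$, and Lemma \ref{lem:denoise} applies.

\paragraph{A common descent direction.}
Let
\[
q=\min(p-s,\lfloor sn^{3/2}\rfloor),\qquad a=(s/q)^{1/6},\qquad h=\lfloor na^4\rfloor .
\]
Then $a\le1$ and $na^4\ge1$, so $h\ge na^4/2$ and $1\le h\le n$. For $1\le k\le K_0=K/2-1$, let $I_k=\{2kn-h+1,\ldots,2kn\}$. Let $\beta^\circ$ take the values $\pm e$ and change sign exactly once for each $k$, across an end of $I_k$ that has the larger weight. Call this weight $\bar w_k$. Every positive multiple of $\beta^\circ$ belongs to $\cB$.

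Fix $q$ of the last $p-s$ coordinates. Let $\omega_k$ be the unit vector along the restriction of $\sum_{t\in I_k}\varepsilon_t$ to these coordinates, and set
\[
\Delta_t=-a\beta^\circ_t+\sum_{k=1}^{K_0}\big(-a^{-1}\beta^\circ_t+\omega_k\big)\mathbf 1\{t\in I_k\}.
\]
We have $h\sqrt q\le na\sqrt s$. By sublinearity and Lemma \ref{lem:split},
\[
\dot L(\beta^\circ;\Delta)\le-aT\sqrt s+K_0h\sqrt q<0,\qquad \dot V_2(\beta^\circ;\Delta)\le\sum_k\bar w_k(-2a+a/2)<0 .
\]
The norm of $\Delta$ is deterministic, and $\|\Delta\|_2^2\le2a^2T+K_0h(2a^{-2}+1)\le4a^2T$. Also $\E\langle\varepsilon,\Delta\rangle\ge cK_0\sqrt{hq}$ and $K_0\ge K/4$. Therefore
\begin{equation}\label{width}
\E\,\frac{\langle\varepsilon,\Delta\rangle_+^2}{\|\Delta\|_2^2}\ge cKa^2q=cKs^{1/3}q^{2/3}\ge cK\min(R,sn).
\end{equation}

\paragraph{Lower bound.}
Fix $\varepsilon$. For some $u>0$, both $L$ and $V_2$ are strictly smaller at $\beta^\circ+u\Delta$ than at $\beta^\circ$. By continuity, this remains true with $\beta^\circ$ replaced by any point of a ball $\mathcal O$ centered at $\beta^\circ$. By convexity and homogeneity, $\dot L(x;\Delta)$ and $\dot V_2(x;\Delta)$ are negative for all $x\in M\mathcal O$ and $M>0$.

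Take $\beta=M\beta^\circ$ and any $\lambda_1,\lambda_2\ge0$. If $\hat\beta\notin M\mathcal O$, then $\|\hat\beta-\beta\|_2$ is at least $M$ times the radius of $\mathcal O$. Otherwise, optimality gives
\[
0\le\langle\hat\beta-y,\Delta\rangle+\dot f(\hat\beta;\Delta)\le\langle\hat\beta-\beta,\Delta\rangle-\langle\varepsilon,\Delta\rangle .
\]
It follows that
\[
\liminf_{M\to\infty}\ \inf_{\lambda_1,\lambda_2}\|\hat\beta-M\beta^\circ\|_2\ge\langle\varepsilon,\Delta\rangle_+/\|\Delta\|_2 .
\]
Fatou's lemma and \eqref{width} complete the proof. $\square$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\paragraph{Upper bound.}
Take $\lambda_1=1$, $\lambda_2=\rho=Ap\sqrt s/d$, $\lambda_3=0$ and $m_0=\lceil As^{1/4}p^{3/4}/d\rceil$. We have $\ell\le d\le s$. If $N\ge4As^{1/4}p^{3/4}$, then $m_0\le n/2$, and every window satisfies
\[
md\ge As^{1/4}p^{3/4},\qquad m\sqrt s\le4\rho .
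\]
On a window of length $m$ we use a profile that grows linearly:
\[
r_t=\sqrt s+\frac{\rho t}{m^2},\qquad \sigma_t=\frac{48\,r_t}{\gamma\sqrt d},\qquad \psi_t=t\,r_t .
\]
Let $g$ be regular for this profile. In the following estimates, $C$ does not depend on $A$. First, since $d/\ell$ is large,
\[
2|\theta'B_t|\le Cr_t\sqrt{t\ell/d}\le\psi_t/2 .
\]
Second,
\[
\frac{\|B_t\|_2^2}{\rho\psi_t}\le\frac{Csr_t}{d\rho}\le C\Big(\frac{s}{Ap}+\frac s{md}\Big)\le\frac CA .
\]
Third,
\[
\frac{\|b_t\|_2^2}{\rho\psi_t}\le C\min\Big(\frac{p\,r_t}{d\rho},\ \frac{p\,r_t^3}{d^2\rho t}\Big).
\]
If $r_t\le2\sqrt s$, the first entry of the minimum is at most $2/A$. Otherwise $r_t\le2\rho t/m^2$, and the second entry is at most
\[
\frac{8p\rho^2}{d^2m^4}=\frac{8A^2sp^3}{(md)^4}\le\frac8{A^2}.
\]
For large $A$ we obtain $\|U_t\|_2^2\le\rho\psi_t/20$. Since $\psi_t\le m\sqrt s+\rho\le5\rho$, both parts of \eqref{cond} hold.

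As $\psi_t-\psi_{t-1}\le2r_t$, Lemma \ref{lem:cert} yields $\xi\in\partial f(\beta)$ with $\|g_t-\xi_t\|_2\le12r_t=\gamma\sigma_t\sqrt d/4$. Lemma \ref{lem:gordon} with $\tau_t=\sigma_t$ proves (a).

\paragraph{Lower bound.}
Let $t_0$ maximize $w_t$ over $n\le t\le T-n$, and rescale the weights so that $w_{t_0}=1$. By time reversal we may assume that $t_0\le T/2$, and then $t_0+n\le T-n$. Let $I=\{t_0+1,\ldots,t_0+n\}$ and $\beta=e\mathbf 1_I\in\cB$. All weights that occur below are at most $1$. With high probability, the conclusion of Lemma \ref{lem:interp} holds and $\|X_te\|_2\le2\sqrt d$ for all $t$. We construct two vectors of $\ker X$.

The first is $\Delta^{(1)}=-\beta+\omega$, where $\omega$ interpolates $X\beta$ on $I$ with parameter $h$. For some constant $C_1$,
\[
\dot L(\beta;\Delta^{(1)})\le-n\sqrt s+C_1n\sqrt{hd},\qquad \dot V_2(\beta;\Delta^{(1)})\le-1+C_1n\sqrt{d/(hp)} .
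\]
Choose $h=\max(1,4C_1^2n^2d/p)$. This is allowed in Lemma \ref{lem:interp} because $N\le cp$. Since $d\le cs$, we get
\[
\dot L(\beta;\Delta^{(1)})\le\frac{2C_1^2N^2}{d\sqrt p},\qquad \dot V_2(\beta;\Delta^{(1)})\le-\frac12 .
\]

The second vector $\Delta^{(2)}$ equals $-e+\tilde\omega$ at time $t_0+1$ and vanishes elsewhere. Here $\tilde\omega$ interpolates $X_{t_0+1}e$ at this single time point, so $\|\tilde\omega\|_2\le C\sqrt{d/p}$ and $\|\tilde\omega\|_1\le C\sqrt d\le\sqrt s/2$. By Lemma \ref{lem:split}, for some constant $C_2$,
\[
\dot L(\beta;\Delta^{(2)})\le-\sqrt s/2,\qquad \dot V_2(\beta;\Delta^{(2)})\le C_2d/p .
\]

The combination $\Delta=\Delta^{(1)}+p\,\Delta^{(2)}/(4C_2d)$ lies in $\ker X$. It satisfies $\dot V_2(\beta;\Delta)\le-1/4$ and
\[
\dot L(\beta;\Delta)\le\frac1d\Big(\frac{2C_1^2N^2}{\sqrt p}-\frac{p\sqrt s}{8C_2}\Big)<0
\]
when $N\le cs^{1/4}p^{3/4}$. A small multiple of $\Delta$ thus strictly decreases both $L$ and $V_2$ at $\beta$, and by continuity at every point of a neighborhood of $\beta$. It leaves the fit unchanged, so no such point is a solution. $\square$

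\section{Proof of Theorem \ref{thm:three}}\label{app:three}

\paragraph{Subgradients of $f_0$.}
The parameters of $f_0$ are $\lambda_1=A\sqrt{\ell/n}$, $\lambda_2=A\sqrt{ns\ell}$ and $\lambda_3=A\sqrt{n\ell}/6$. Take $m_0=\lfloor n/2\rfloor$, so that $n/3\le m\le n$ and $\lambda_3\le m\lambda_1/2$. Let $g$ be regular for the profile $\sigma_t\equiv1$. For large $A$, \eqref{regular} gives
\[
2\|b_t\|_\infty\le2C_0\sqrt{n\ell}/A\le\lambda_3,\qquad \|U_t\|_2=\|B_t\|_2\le C_0\sqrt{2ts\ell}\le\lambda_2/2 .
\]
Lemma \ref{lem:cert} applies with $\psi_t=C\sqrt{t\ell}+Ct\sqrt{s\ell/n}$. It yields $\xi\in\partial f_0(\beta)$ such that
\begin{equation}\label{residual}
\|g_t-\xi_t\|_2\le r_t:=C_1\big(\sqrt{s\ell/n}+\sqrt{\ell/j(t)}\big),\qquad 1\le t\le T,
\end{equation}
where $C_1\ge1$ is a constant and $j(t)$ is the index of $t$ within its window. Since $s\ge\log n$, we have $\sum_tr_t^2\le CKs\ell$. Part (a) follows from Lemma \ref{lem:denoise} and scaling.

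\paragraph{The design.}
Put $\tau_t=8r_t/(\gamma\sqrt d)$. The conditions $d\ge C\ell$ and $N\ge Cs\ell$ ensure that $\tau_t\le1$. Independent vectors $g_t\sim N(0,\tau_t^2\Sigma)$ are therefore regular for the constant profile with high probability. By \eqref{residual} and Lemma \ref{lem:gordon}, with high probability,
\begin{equation}\label{design}
\dot f_0(\beta;\Delta)+\sum_t\tau_t\|X_t\Delta_t\|_2\ge2\sum_tr_t\|\Delta_t\|_2\qquad\text{for all }\Delta .
\end{equation}
This proves the claim for $\sigma=0$.

\paragraph{The noise.}
Let $\sigma>0$ and $\Lambda=4\sigma\sqrt d$. With high probability, $\|\varepsilon_t\|_2\le\Lambda/2$ for all $t$. Conditionally on such an $\varepsilon$, the vectors $g_t=2X_t'\varepsilon_t/\Lambda$ are independent centered Gaussian with covariances at most $I_p$. By \eqref{residual}, with high probability,
\begin{equation}\label{noise}
\langle\varepsilon,X\Delta\rangle\le\frac\Lambda2\Big(\dot f_0(\beta;\Delta)+\sum_tr_t\|\Delta_t\|_2\Big)\qquad\text{for all }\Delta .
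\end{equation}

\paragraph{Conclusion.}
Let $\Delta=\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and at $\beta$, and using convexity, we get
\[
\tfrac12\|X\Delta\|_2^2\le\langle\varepsilon+\delta,X\Delta\rangle-\Lambda\dot f_0(\beta;\Delta).
\]
Apply \eqref{noise}, then \eqref{design}, then the Cauchy--Schwarz inequality. This gives
\[
\|X\Delta\|_2^2+\Lambda\sum_tr_t\|\Delta_t\|_2\le E\,\|X\Delta\|_2,\qquad E=2\|\delta\|_2+\Lambda\Big(\sum_t\tau_t^2\Big)^{1/2}.
\]
Hence $\|X\Delta\|_2\le E$, and the left side is at most $E^2\le C(\|\delta\|_2^2+\sigma^2Ks\ell)$. Since $\Lambda r_t\ge\sigma\sqrt{ds\ell/n}$, this is \eqref{robust}. Taking $\delta=0$ gives \eqref{rates}. $\square$

\end{document}
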